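# A Short Proof of the Optimal PAC Bound for the Multi-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Mannor and Mansour (2006) proved that an $\varepsilon$-optimal arm among $n$ can be found, with probability at least $1-\delta$, using $O((n/\varepsilon^2)\log(1/\delta))$ pulls in the worst case. We give a proof that needs no elimination phases and no schedule of accuracies or confidence levels. The algorithm gives every arm one batch of pulls, keeps giving batches to the empirical leader, and returns the leader at a uniformly random step. The analysis consists of Hoeffding's inequality and one counting argument, and yields the bound $(2n-1)\lceil(2/\varepsilon^2)\ln(3/\delta)\rceil$. We also show how to replace the random step by a deterministic rule.

## 1. Introduction

In the probably approximately correct (PAC) version of the multi-armed bandit problem, an agent samples $n$ arms with unknown reward distributions and then commits to one of them. With probability at least $1-\delta$, the mean of the chosen arm must be within $\varepsilon$ of the largest mean. Estimating all the means simultaneously takes $O((n/\varepsilon^2)\log(n/\delta))$ pulls. The main theorem of Even-Dar et al. (2006, Theorem 10) removes the $n$ from the logarithm: $O((n/\varepsilon^2)\log(1/\delta))$ pulls are enough, on every trajectory. Mannor and Tsitsiklis (2004) showed that this order is optimal. We prove the same guarantee, under the same assumptions, with a different algorithm whose analysis is shorter.

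The original proof uses Median Elimination, which discards half of the arms in each of about $\log_2 n$ phases. Phase $\ell$ has its own accuracy $\varepsilon_\ell$ and confidence $\delta_\ell$. One bounds the loss in a single phase and then sums the losses, the failure probabilities and the costs, with the schedules tuned so that all three series converge. This argument remains in use (see, e.g., Yao et al., 2026, Lemma A.2). The simplest earlier proof we know is the knockout tournament, given for noisy comparisons by Falahatgar et al. (2017); see also Zhong and Hong (2022). It simplifies the single phase, but keeps the schedules and the three sums.

Other proofs use more aggressive elimination (Hassidim et al., 2020) or streaming algorithms with several levels of sample sizes (Assadi and Wang, 2020; Jin et al., 2021). One can also boost the confidence of a minimax-optimal regret algorithm (Audibert and Bubeck, 2009), which moves the difficulty into the regret bound.

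The work closest to ours is that of Li et al. (2023). Our sampling rule is a batched form of their explore-first greedy procedure, and, as they do, we treat the running average of the best arm as a barrier for the other arms. They show that a budget linear in $n$ suffices for Gaussian rewards as $n\to\infty$, provided that the best arm is separated by a fixed gap or that the number of near-optimal arms stays bounded. The barrier, and the resulting count of pulls of inferior arms, also appear in regret analyses of the greedy algorithm (Bayati et al., 2020; Jedor et al., 2021). Recommending the arm played at a random time is likewise a known device (Bubeck et al., 2009).

Our contribution is to observe that these ideas together prove the full theorem, once the random time is drawn from the first $n$ greedy steps and the initial exploration is left out of the draw. Each inferior arm then accounts for only $O(\delta)$ of these steps in expectation, outside one event of probability $O(\delta)$. Summing over the arms costs a factor $n$, and averaging over the steps cancels it.

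### Overview of the paper

Section 2 fixes the model. Section 3.1 contains the complete proof of the theorem. Its algorithm draws one random integer, which the model permits. Since Median Elimination is deterministic, we show in Section 3.2 that the draw can be avoided. Appendix A tunes the deterministic algorithm to obtain the leading constant $1/2$ of Hassidim et al. (2020).

## 2. Model and Preliminaries

This section describes the bandit model and states Hoeffding's inequality, the only outside result that we use.

### 2.1 Multi-Armed Bandit

There are $n$ arms. Each pull of arm $i$ returns an independent reward from an unknown distribution on $[0,1]$ with mean $p_i$. In the analysis we label the arms so that $p_1=\max_i p_i$; equal means are allowed. Let $0<\varepsilon\le1$ and $0<\delta<1$. Arm $i$ is *$\varepsilon$-optimal* if $p_i\ge p_1-\varepsilon$, and *bad* otherwise. As usual, bounds written with $O(\log(1/\delta))$ refer to $\delta\le1/2$.

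**Definition 1** *An algorithm is $(\varepsilon,\delta)$-PAC with sample complexity $T$ if, for all reward distributions, it never makes more than $T$ pulls and it returns a bad arm with probability at most $\delta$.*

We regard the rewards as drawn in advance, in a table of independent entries with one infinite row per arm. The $j$-th pull of arm $i$ reveals the $j$-th entry of row $i$. Let $\hat p_i(N)$ be the average of the first $N$ entries of that row. It is defined whether or not the algorithm reveals these entries.

At any moment, the *leader* is the arm whose revealed rewards have the highest average. Ties are broken by a fixed rule.

### 2.2 A Concentration Bound

**Lemma 2** *(Hoeffding, 1963) Let $\hat p$ be the average of $N$ independent random variables with values in $[0,1]$ and mean $p$. For every $x>0$, each of $\mathbf P[\hat p\ge p+x]$ and $\mathbf P[\hat p\le p-x]$ is at most $e^{-2Nx^2}$.*

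## 3. PAC Bounds for Greedy Sampling

We call $m$ pulls of one arm a *batch*. Both algorithms in this section first give one batch to every arm. They then make *greedy steps*, each of which gives one more batch to the current leader. In Section 3.1 the number of steps is random, and in Section 3.2 it is determined by the rewards.

### 3.1 Random Stopping

> **Input:** $\varepsilon,\delta$
> **Output:** An arm
>
> 1. Set $m=\lceil(2/\varepsilon^2)\ln(3/\delta)\rceil$ and give one batch to every arm.
> 2. Draw $\tau$ uniformly from $\{1,\dots,n\}$ and make $\tau-1$ greedy steps.
> 3. Return the leader.

**Algorithm 1:** Greedy with Random Stopping

**Theorem 3** *Algorithm 1 is $(\varepsilon,\delta)$-PAC with sample complexity*

$$(2n-1)\left\lceil\frac{2}{\varepsilon^2}\ln\frac3\delta\right\rceil=O\!\left(\frac{n}{\varepsilon^2}\log\frac1\delta\right).$$

**Proof** The algorithm uses at most $2n-1$ batches. Put $\theta=p_1-\varepsilon/2$ and $q=e^{-m\varepsilon^2/2}\le\delta/3$. By Lemma 2, for every $k\ge1$ and every bad arm $i$,

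$$\mathbf P[\hat p_1(km)<\theta]\le q^k,\qquad \mathbf P[\hat p_i(km)\ge\theta]\le q^k. \tag{1}$$

Let $G$ be the event that $\hat p_1(km)\ge\theta$ for all $k\ge1$. Let $Z$ be the number of pairs $(i,k)$ such that $i$ is bad and $\hat p_i(km)\ge\theta$. Summing (1) gives

$$\mathbf P[G^c]\le\frac{q}{1-q},\qquad \mathbb E[Z]\le\frac{nq}{1-q}.$$

Imagine making $n$ greedy steps regardless of $\tau$, and let $L_t$ be the leader just before step $t$. The output is $L_\tau$, and $\tau$ is independent of the reward table, which determines $L_1,\dots,L_n$.

On $G$ the leader's average is always at least $\theta$, because that of arm 1 is. So a step whose leader is a bad arm $i$, holding $k$ batches, yields a pair $(i,k)$ counted by $Z$. No pair arises twice, since the step gives arm $i$ another batch. Thus on $G$ at most $Z$ of the terms $L_1,\dots,L_n$ are bad, and

$$\mathbf P[L_\tau\text{ is bad}]\le\mathbf P[G^c]+\frac{\mathbb E[Z]}{n}\le\frac{2q}{1-q}\le\delta. \qquad\blacksquare$$

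**Remark 4** A halving algorithm may discard the best arm, then the best remaining arm, and so on. Its schedules are there to control the accumulated loss. Algorithm 1 discards nothing, so a single threshold serves for the whole run. The constants improve as well. Up to rounding, Algorithm 1 makes at most $(4n/\varepsilon^2)\ln(3/\delta)$ pulls, whereas the first phase of Median Elimination alone makes $(64n/\varepsilon^2)\ln(6/\delta)$.

### 3.2 Deterministic Stopping

To avoid the random draw, we split the arms into groups and wait until one group has supplied many leaders. Such a group is unlikely to contain only bad arms, and it is small enough to search by uniform sampling. Finishing with uniform sampling on a small set is also the last step in Hassidim et al. (2020).

> **Input:** $\varepsilon,\delta$
> **Output:** An arm
>
> 1. Set $m=\lceil(2/\varepsilon^2)\ln(8/\delta)\rceil$ and give one batch to every arm.
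> 2. Set $g=\lceil\sqrt n\,\rceil$ and take a fixed partition of the arms into at most $g$ groups of size at most $g$.
> 3. Make greedy steps until some group has supplied the leader in $g$ of them. Select that group.
> 4. Give $g$ new batches to each arm of the selected group. Return the arm whose new rewards have the highest average.

**Algorithm 2:** Greedy with Deterministic Stopping

**Theorem 5** *Algorithm 2 is $(2\varepsilon,\delta)$-PAC with sample complexity $5nm$. Run with $\varepsilon/2$ in place of $\varepsilon$, it is therefore a deterministic $(\varepsilon,\delta)$-PAC algorithm with sample complexity $O((n/\varepsilon^2)\log(1/\delta))$.*

**Proof** Line 3 uses at most $g^2$ batches by the pigeonhole principle, and line 4 uses at most $g^2$. Since $g^2\le2((g-1)^2+1)\le2n$, there are at most $5n$ batches in all. Define $\theta$, $q$ and $G$ as before. Now $q\le\delta/8$, the bounds (1) still hold, and $\mathbf P[G^c]\le\delta/7$.

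Fix a group $S$ that contains only bad arms. Suppose that $G$ holds and $S$ is selected, and let $k_i$ be the number of steps led by $i\in S$, so that $\sum_{i\in S}k_i=g$. An arm with $k_i\ge1$ held exactly $k_i$ batches just before the last step it led. Hence

$$\hat p_i(k_im)\ge\theta\quad\text{for all } i\in S\text{ with }k_i\ge1. \tag{2}$$

For a fixed vector $(k_i)_{i\in S}$ of nonnegative integers with sum $g$, the event (2) has probability at most $q^g$, by (1) and the independence of the rows. There are $\binom{g+|S|-1}{g}\le2^{2g-1}$ such vectors, and at most $g\le2^{g-1}$ groups. So the probability that $G$ holds and the selected group contains only bad arms is at most $(8q)^g/4\le\delta/4$.

Finally, condition on the history before line 4, and let $j$ be a best arm of the selected group. By Lemma 2, except with probability $gq^g\le\delta/8$, the new average of $j$ is at least $p_j-\varepsilon/2$ and that of every other arm $i$ in the group is at most $p_i+\varepsilon/2$. The output then has mean at least $p_j-\varepsilon$, which is at least $p_1-2\varepsilon$ if $j$ is not bad. The total failure probability is at most $\delta/7+\delta/4+\delta/8<\delta$. $\blacksquare$

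Making the later batches smaller than the initial ones sharpens the bound. The proof is in Appendix A.

**Proposition 6** *For every $0<\eta\le\varepsilon/4$ there is a deterministic $(\varepsilon,\delta)$-PAC algorithm with sample complexity*

$$\frac{n\ln(4/\delta)}{2(\varepsilon-3\eta)^2}+O\!\left(\frac{n+\sqrt n\,\ln(1/\delta)}{\eta^2}\right).$$

*For a suitable $\eta$ this is $(\frac12+o(1))(n/\varepsilon^2)\ln(1/\delta)$ as $n\to\infty$ and $\delta\to0$, at any relative rate.*

Hassidim et al. (2020) obtained this leading constant under the condition $\delta\ge1/n$.

## 4. Future Directions

Algorithm 1 may use $n$ rounds of adaptivity, while Median Elimination uses $O(\log n)$. It would be interesting to have an equally short proof for an algorithm with few rounds. Our count also treats all bad arms alike and uses only one good arm. A finer count may give bounds that adapt to the gaps and to the number of near-optimal arms.

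## Appendix A. Proof of Proposition 6

Keep the groups of Algorithm 2, and set

$$a=\varepsilon-3\eta\ge\eta,\qquad m=\left\lceil\frac{\ln(4/\delta)}{2a^2}\right\rceil,\qquad h=\left\lceil\frac1{\eta^2}\right\rceil,\qquad s=4g+\left\lceil\ln\frac3\delta\right\rceil.$$

Pull every arm $m$ times. Make greedy steps of $h$ pulls each until some group has supplied the leader $s$ times. Pull each arm of that group $sh$ more times, and return the arm with the highest new average. The number of pulls is at most $nm+2gsh$, which gives the stated bound.

Let $\theta=p_1-a$, and let $G$ be the event that $\hat p_1(m+kh)\ge\theta$ for all $k\ge0$. Since $ha^2\ge1$, Lemma 2 gives

$$\mathbf P[G^c]\le\frac\delta4\sum_{k\ge0}e^{-2k}<\frac\delta3.$$

Call arm $i$ *poor* if $p_i<\theta-\eta$. For a poor arm and $k\ge1$, Lemma 2 gives

$$\mathbf P[\hat p_i(m+(k-1)h)\ge\theta]\le e^{-2(k-1)}. \tag{3}$$

Suppose that $G$ holds and that a group containing only poor arms is selected, with arm $i$ leading $k_i$ steps. Then the $k_i$ sum to $s$, and the event in (3) occurs with $k=k_i$ whenever $k_i\ge1$. For a fixed group and a fixed vector $(k_i)$, independence bounds the probability of this by $e^{-2(s-g)}$. There are at most $g$ groups and at most $2^{s+g}$ vectors for each, so the total probability is at most

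$$g\,2^{s+g}e^{-2(s-g)}\le e^{4g-s}\le\delta/3.$$

As in the proof of Theorem 5, the final comparison returns an arm within $2\eta$ of the best arm of the selected group, except with probability $ge^{-2s}\le\delta/3$. Hence, with probability at least $1-\delta$, the output has mean at least $\theta-3\eta=p_1-\varepsilon$.

For the last assertion, put $\rho=1/\ln(1/\delta)+1/\sqrt n$, which tends to $0$, and take $\eta=\varepsilon\rho^{1/3}$. The bound becomes $(1+O(\rho^{1/3}))\,n\ln(1/\delta)/(2\varepsilon^2)$. $\blacksquare$
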